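\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cl}{\operatorname{cl}}
\allowdisplaybreaks

\begin{document}

\title{Convergence laws for random parallel compositions, and their failure at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Large transition systems arise as parallel compositions of many small ones. Known 0-1 laws for temporal logics replace such a composition by a random graph with independent transitions. We study the composition itself: $s$ components with $d$ states each, synchronized along an arbitrary hypergraph by independently drawn actions. Each atomic proposition refers to one component.

A system is \emph{noisy} if, at every component, the probabilities that its actions permit single-component moves add up to a large enough value. At bounded degree this value does not depend on $s$. We prove that in a noisy system, with high probability, reachability between all $d^s$ states factorizes over clusters of $\mathcal{O}(\log s)$ components. If the hypergraph is also connected and of bounded degree, then a fixed formula of CTL or next-free LTL can be checked with error probability $\delta$ in time polynomial in $1/\delta$, independently of $s$. Its probability converges whenever the systems converge locally. This convergence law extends to full LTL on locally treelike hypergraphs, but not in general.

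The noise condition cannot be dropped. Under weak random perturbations, convergence can fail for both logics and model checking remains PSPACE-hard. As an application, we find the sharp threshold for plan existence in Bylander's random STRIPS model with $s$ variables and $s^{1-o(1)}$ goals.
\end{abstract}

\section{Introduction}

\subsubsection{Model checking.} A model checker decides whether a transition system satisfies a formula of a temporal logic such as LTL or CTL \cite{baier}. Its input is usually a list of $s$ small components that synchronize on shared actions. Their parallel composition has exponentially many states, and checking even a fixed reachability property on it is PSPACE-complete \cite{kvw}. A standard heuristic is \emph{localization}: keep the components near those that the formula mentions, and assume that all others always cooperate \cite{kurshan}. This is sound for universal properties, but it can give the wrong answer for a formula such as $\mathsf{AG}\,\mathsf{EF}a$. Worst-case theory does not tell us how often that happens.

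\noindent\textbf{Random models.} Lopuha\"a-Zwakenberg \cite{lz} proposed to describe typical behaviour by limit laws. A logic satisfies a \emph{convergence law} on a random model if the probability of each formula has a limit as the model grows, and a \emph{0-1 law} if all limits are $0$ or $1$. He showed that, under mild assumptions, a composition with $n$ states has average degree $\Theta(\log n)$. He then studied a random Kripke structure of that degree with independent transitions.

As he points out, transitions in a composition are not independent. In fact the dependence is extreme: at bounded degree, $\mathcal{O}(\log n)$ random choices determine all $\Theta(n\log n)$ transitions. Dependence and average-case complexity are both left open in \cite{lz}. This leads to the following question.\\

\noindent\textbf{Question.} \emph{If the components are random and we take their actual parallel composition, do temporal logics satisfy convergence laws, and is model checking still hard?}\\

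\noindent\textbf{Existing work.} With independent transitions of constant probability, 0-1 laws are known for modal logic \cite{halpern}, fixed-point logic \cite{blass}, and LTL and CTL \cite{dong}. At transition probability $c\log n/n$, the paper \cite{lz} proves limit laws for LTL when $c>1$, and for CTL when $c$ is large. Average-case model checking has been studied for first-order logic on random graphs \cite{dreier}. In all these works the structure is drawn directly, rather than through an exponentially shorter description.

The closest work on short descriptions comes from planning. Bylander \cite{bylander} studied random STRIPS instances, which can be viewed as compositions of two-state components. He showed that with few operators some goal is not produced at all, and that with more operators hill climbing finds a plan. His bounds leave a multiplicative gap, and the transition region has been explored experimentally \cite{rintanen}. These results concern one start state and one goal. For CTL we need to control all reachable states at once, including those in which a large part of the system has been steered into blocking itself.

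\subsubsection{Contributions.} We fix an arbitrary synchronization hypergraph and draw the actions independently. This covers Erd\H{o}s--R\'enyi components, random Petri nets, and random perturbations of arbitrary systems in the sense of smoothed analysis \cite{spielman,blaeser}. A system is \emph{noisy} if each component takes part in sufficiently many sufficiently random actions (Definition~\ref{def:noisy}). Throughout, each atomic proposition refers to a single component, as in \cite[Section~3]{lz}.

\begin{theorem}[Theorems \ref{thm:reach} and \ref{thm:local}--\ref{thm:hard} paraphrased]
\begin{enumerate}
\item In a noisy system, with probability at least $1-2s^{-2}$, reachability factorizes over clusters of $\mathcal{O}(\log s)$ components and is decided in polynomial time.
\item For connected noisy systems of bounded degree and component size, a fixed formula of CTL or next-free LTL can be checked with error probability $\delta$ in time $(1/\delta)^{\mathcal{O}(1)}$. If the systems converge locally, its probability converges. If they are also locally treelike, the probability of every LTL formula converges.
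\item For weak perturbations of bounded-degree systems, the convergence laws for CTL and next-free LTL can fail despite local convergence, and checking $\mathsf{EF}a$ is PSPACE-hard under randomized reductions.
\end{enumerate}
\end{theorem}

The first part also gives the sharp threshold and its limit distribution in Bylander's model with fixed operator size and $s^{1-o(1)}$ goals (Theorem~\ref{thm:strips}). To our knowledge, even the location of this threshold was open.

The positive results start from Bylander's idea of hill climbing, which we aim at one fixed state. We absorb every obstruction to it into an exceptional set. Absorbing one obstruction can create others, so the difficulty is to show that the cascade stops. We encode a cascade by an acyclic orientation, which makes a Peierls-type count possible without any expansion assumption. Where we give a sketch, the full proof is in the appendix.

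\section{Composed Kripke structures}

Let $Q=\{0,\dots,d-1\}$ with $d\ge2$. Logarithms are natural.

\begin{definition}
An \emph{architecture} consists of a set $V$ of $s\ge2$ \emph{components}, a finite set $M$ of \emph{actions}, and a nonempty set $e_m\subseteq V$ of \emph{participants} for each $m\in M$. A \emph{system} on it has a relation $E_{m,i}\subseteq Q^2$ for each $m\in M$ and $i\in e_m$, and an initial set $I_i\subseteq Q$ with $0\in I_i$ for each $i\in V$.

For $x,y\in Q^V$, the action $m$ \emph{allows} $x\to y$ if $(x_i,y_i)\in E_{m,i}$ for all $i\in e_m$ and $x_i=y_i$ for all other $i$. The \emph{composition} $\K$ has state set $Q^V$, initial set $\prod_iI_i$, and all transitions allowed by some action.
\end{definition}

This is the parallel composition of \cite{lz}; the condition $0\in I_i$ only fixes the names of local states. We write $\K$ for the system as well. Atomic propositions have the form $[x_i\in S]$ with $S\subseteq Q$. A formula is \emph{over} $F\subseteq V$ if it only mentions components in $F$.

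An action \emph{meets} $W\subseteq V$ if it has a participant in $W$, and \emph{avoids} $W$ otherwise. Two components are \emph{adjacent} if they share an action. The connected parts of a set $W$ under adjacency are its \emph{clusters}. We call $W$ \emph{$F$-connected} if $F\subseteq W$ and every cluster of $W$ intersects $F$. Let $N^R[W]$ be the set of components within distance $R$ of $W$, and let $N[W]=N^1[W]$. The numbers $k$ and $D$ always denote bounds
\[
|e_m|\le k\quad(m\in M),\qquad\qquad |N[\{i\}]|\le D\quad(i\in V).
\]

\begin{definition}
The \emph{localization} $\K[W]$ has state set $Q^W$ and initial set $\prod_{i\in W}I_i$. It has a transition $x|_W\to y|_W$ for each transition $x\to y$ of $\K$, and a self-loop at each state.
\end{definition}

Note that $\K[W]$ is determined by the actions that meet $W$.

\section{Random compositions}

\begin{definition}\label{def:noisy}
In a \emph{random system}, the architecture and the $I_i$ are fixed, and the tuples $(E_{m,i})_{i\in e_m}$ are independent for different $m$. Let $q_m$ be the minimum of $\PP(m\text{ allows }x\to y)$ over all $x,y$ that differ in exactly one coordinate, this coordinate lying in $e_m$. Put
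\[
w=\min_{i\in V}\sum_{m\colon i\in e_m}q_m,\qquad\qquad\theta=\ee^{-w/(4k)}.
\]
The system is \emph{noisy} if $w\ge4k\log(11dD^3)$, that is, if $\theta\le(11dD^3)^{-1}$.
\end{definition}

\begin{example}\label{ex:models}
We have three models in mind.
\begin{enumerate}
\item \emph{Erd\H{o}s--R\'enyi components.} Each pair is put in each $E_{m,i}$ independently with probability $p\in(0,1)$. Then $q_m\ge p^k$.
\item \emph{Random Petri nets.} Each $E_{m,i}$ is a single uniformly random pair, chosen independently. Then $q_m\ge d^{-2k}$.
\item \emph{Perturbations.} The \emph{$\varepsilon$-perturbation} of a given system adds each missing pair to each $E_{m,i}$ independently with probability $\varepsilon>0$. Then $q_m\ge\varepsilon^k$.
\end{enumerate}
Suppose that every component has between $\Delta$ and $\Delta^2$ actions. Then $w$ grows linearly in $\Delta$, while we can take $D=k\Delta^2$. Each model is therefore noisy once $\Delta$ exceeds a constant that does not depend on $s$ or on the architecture.
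\end{example}

A limit can only be expected if the surroundings of the observed components settle down.

\begin{definition}
Fix $d,k,D$ and a finite set $F\ne\varnothing$. Let $(\K_n)$ be random systems on connected architectures that contain $F$ and whose sizes tend to infinity. The sequence is \emph{noisy} if each $\K_n$ is. It \emph{converges locally} if, for every $R$, the isomorphism type of $\K_n[N^R[F]]$, labeled by the propositions over $F$, converges in distribution.
\end{definition}

We allow the architecture of $\K_n$ to be drawn first, in which case Definition~\ref{def:noisy} is applied conditionally on it. In the first two models, with all $I_i$ equal, local convergence holds whenever the balls around $F$ in the architecture converge in distribution \cite{bs}. Rings, tori and random regular hypergraphs are examples.

In contrast to \cite{lz}, there is no 0-1 law even if all states are initial. For Erd\H{o}s--R\'enyi components with boundedly many actions, consider $[x_1=0]\rightarrow\mathsf{G}[x_1=0]$. It is true if component $1$ has no transition out of $0$. It is false if all relations of some action of component $1$ are full. Both events have probability bounded away from $0$.

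\section{Traps and hulls}

For a state $x$, let $\supp x=\{i\mid x_i\ne0\}$, and let $x^i$ be $x$ with coordinate $i$ set to $0$. We try to reach the zero state by clearing one coordinate at a time, and to leave it by setting one coordinate at a time. A trap is a state at which this fails.

\begin{definition}
Let $W\subseteq V$. A \emph{trap outside $W$} is a state $x$ with nonempty support disjoint from $W$ that is of one of two \emph{kinds}:
\begin{enumerate}
\item no action avoiding $W$ allows $x\to x^i$ for any $i\in\supp x$;
\item no action avoiding $W$ allows $x^i\to x$ for any $i\in\supp x$.
\end{enumerate}
A trap is \emph{connected} if its support is. The set $W$ is \emph{closed} if there is no trap outside it. A set $F$ \emph{generates} $C$ if there is a chain $F=W_0\subset\dots\subset W_\ell=C$, with $\ell\ge0$, in which each $W_j\setminus W_{j-1}$ is the support of a connected trap outside $W_{j-1}$.
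\end{definition}

\begin{lemma}\label{lem:closure}
The following hold in every system.
\begin{enumerate}
\item[(a)] Each $F\subseteq V$ has a least closed superset $\cl(F)$. It contains every set generated by $F$.
\item[(b)] If $C$ is a union of clusters of $\cl(F)$, then $F$ generates $F\cup C$.
\item[(c)] If $W$ is closed and $x|_W=y|_W$, then actions avoiding $W$ lead from $x$ to $y$ in $|\supp x\setminus W|+|\supp y\setminus W|$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
An action sees only its participants, which has two consequences for a trap $x$ outside $W$. First, if $W'\supseteq W$ does not contain $\supp x$, then clearing the coordinates in $W'$ gives a trap outside $W'$. Second, clearing all but one cluster of $\supp x$ gives a connected trap outside $W$.

Suppose that $F$ generates $C$, that $F\subseteq W$, and that $C\not\subseteq W$. Apply these two facts to the first trap in the chain whose support is not contained in $W$. This gives a connected trap outside $W$ with support in $C$. Hence every closed superset of $F$ contains $C$. Adding connected traps to $F$ until none is left gives a closed set generated by $F$, which proves (a).

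For (b), take a chain from $F$ to $\cl(F)$ and keep only the traps with support in $C$. They remain traps, because an action that meets $C$ has no participant in $\cl(F)\setminus C$.

For (c), the values on $W$ are irrelevant to actions avoiding $W$. There is no trap of the first kind, so we can clear the coordinates of $x$ outside $W$ one by one. There is none of the second kind, so we can do the same for $y$ backwards in time.\qed
\end{proof}

The proof also shows that we can test greedily whether $F$ generates $C$, by adding connected traps with support in $C$ for as long as possible.

The \emph{hull} $h(F)$ is the union of the clusters of $\cl(F)$ that intersect $F$. By Lemma~\ref{lem:closure} it is the largest $F$-connected set generated by $F$. The next lemma is our main estimate. A union bound over chains would cost a factor of order $|C|!$, which is too large. The point is that an action only depends on the order of its own participants.

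\begin{lemma}\label{lem:key}
In a random system, let $F\subseteq C\subseteq V$. Let $\sigma$ be the sum of $q_m$ over the actions that meet $C$ and avoid $F$. Then
\[
\PP(F\text{ generates }C)\le(2dD^2)^{|C|}\ee^{-\sigma},\qquad\text{and}\qquad\sigma\ge\tfrac wk\,|C\setminus N[F]|.
\]
\end{lemma}

\begin{proof}
Given a chain, put $U_j=W_j\setminus W_{j-1}$. Order $C\setminus F$ linearly so that $U_1$ comes first, then $U_2$, and so on. We record three things.
\begin{enumerate}
\item The unordered partition of $C\setminus F$ into the $U_j$. Each part is connected, so it has a rooted spanning tree, in which each component points to itself or to a neighbour. This leaves at most $D^{|C|}$ possibilities.
\item For each component, its value in its trap and the kind of that trap. There are at most $(2d)^{|C|}$ possibilities.
\item The orientation that the linear order induces on the adjacency graph of $C\setminus F$. It is acyclic, and an acyclic orientation is determined by its out-degrees: find a sink, delete it, and repeat (see \cite{kahale}). So there are at most $D^{|C|}$ possibilities.
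\end{enumerate}

Fix a record, and let $m$ meet $C$ and avoid $F$. The set $e_m\cap C$ is a clique, so the record determines its first element $i$. It also determines the trap $x$ whose support $U_j$ contains $i$, and the kind of $x$. As $i$ is first, $m$ avoids $W_{j-1}$. Hence $m$ does not allow $x\to x^i$, or does not allow $x^i\to x$, according to the kind.

Thus the record names, for each such $m$, one single-coordinate transition that $m$ must lack. These events are independent, so they all occur with probability at most $\prod_m(1-q_m)\le\ee^{-\sigma}$. Summing over records gives the first claim.

Every action of a component in $C\setminus N[F]$ is counted in $\sigma$, and an action has at most $k$ participants. This gives the second claim.\qed
\end{proof}

\begin{lemma}\label{lem:tail}
Consider a noisy system.
\begin{enumerate}
\item[(a)] For real $t>0$, with probability at least $1-2s\theta^{3t}$, all clusters of $\cl(\varnothing)$ have fewer than $t$ elements.
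\item[(b)] Let $F\ne\varnothing$ and let $t\ge1$ be an integer. With probability at least $1-\theta^t$, every $F$-connected set $F'$ satisfies $|h(F')|\le\max(t,2D|F'|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(\ee D)^c$ sets of size $c$ that are $F$-connected. Indeed, explore such a set from $F$, and at each component use $D$ bits to list the newly found neighbours. This encodes the set by $Dc$ bits, at most $c$ of which are $1$.

By Lemmas \ref{lem:closure}(b) and \ref{lem:key}, a given component lies in a cluster of $\cl(\varnothing)$ of size $c$ with probability at most $(2\ee dD^3\theta^4)^c\le\theta^{3c}$. Summing over components and over $c\ge t$ gives (a).

If (b) fails, then an $F$-connected set $C$ of size $c>t$ is generated by a subset $F'$ with $|N[F']|\le c/2$. There are at most $2^c$ choices of $F'$ for each $C$. By Lemma~\ref{lem:key} and $4\ee<11$, the probability is at most $\sum_{c>t}(4\ee dD^3\theta^2)^c\le\sum_{c>t}\theta^c\le\theta^t$.\qed
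\end{proof}

\section{Reachability}

\subsection{Factorization}

\begin{theorem}\label{thm:reach}
Let $C_1,\dots,C_\ell$ be the clusters of $\cl(\varnothing)$.
\begin{enumerate}
\item[(a)] In every system, $y$ is reachable from $x$ if and only if $y|_{C_j}$ is reachable from $x|_{C_j}$ in $\K[C_j]$ for every $j$.
\item[(b)] In a noisy system, the following hold with probability at least $1-2s^{-2}$. Every $\K[C_j]$ has at most $s$ states, all finite distances in $\K$ are $\mathcal{O}(ks^2)$, and one fixed polynomial-time algorithm decides reachability correctly for all pairs $(x,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Paths of $\K$ restrict to paths of each $\K[C_j]$. Conversely, first use Lemma~\ref{lem:closure}(c) to clear all coordinates outside $\cl(\varnothing)$. A non-loop transition of $\K[C_j]$ comes from an action whose participants outside $C_j$ lie outside $\cl(\varnothing)$. So we can give them the required values, fire the action, and clear them again. This takes at most $2k+1$ steps and changes no other cluster. We treat the clusters in turn, and finally set the remaining coordinates to those of $y$. This proves (a), with a path of length at most $2s+(2k+1)\sum_jd^{|C_j|}$.

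For (b), use Lemma~\ref{lem:tail}(a) with $t=\log s/\log(11dD^3)$. Then $\theta^{3t}\le s^{-3}$, $d^t\le s$ and $(\ee D)^t\le s$. The algorithm lists the at most $ts^2$ connected sets of size below $t$, and takes the union of those generated by $\varnothing$. On the event of the lemma this union is $\cl(\varnothing)$, and the algorithm applies (a). It gives up if the union has a cluster of size at least $t$.\qed
\end{proof}

\subsection{Random planning}

In Bylander's \emph{fixed model} \cite{bylander} there are $s$ Boolean variables and a set $M$ of independent operators. Each operator has $\alpha$ preconditions and $\beta$ effects. These lie on independent uniformly random sets of $\alpha$ and $\beta$ variables, and have independent uniform signs. By symmetry, we may assume that all variables start at $0$ and that the goal is to make $g$ given variables $1$. A \emph{plan} is a sequence of operators that achieves this.

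\begin{theorem}\label{thm:strips}
Fix $\alpha\ge0$, $\beta\ge1$ and $c\in\mathbb{R}$. Let $g\le s$ satisfy $g=s^{1-o(1)}$, and let $|M|=\frac{2s}{\beta}(\log g+c+o(1))$. With probability tending to $1$, a plan exists if and only if every goal is an effect of some operator. Moreover,
\[
\PP(\text{a plan exists})\rightarrow\exp(-\ee^{-c}).
\]
\end{theorem}

In particular, the threshold does not depend on the number of preconditions.

\begin{proof}[Sketch]
Given the architecture, the system is noisy with $w=\Omega(\log s)$, so the clusters have bounded size. Each contains at most one variable that cannot be set freely in its localization. Theorem~\ref{thm:reach}(a) then reduces the problem to coupon collecting.
\end{proof}

\section{Behaviour under CTL}

\subsection{Syntax and semantics}

We use the fragment $\mathcal{L}$ of CTL* with state formulas $\psi$ and path formulas $\varphi$ given by
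\[
\psi::=a\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf{EX}\psi\mid\mathsf{E}\varphi,\qquad\quad
\varphi::=\psi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf{U}\,\varphi.
\]
The semantics is the usual one over infinite paths \cite{baier}, and $\mathsf{A},\mathsf{F},\mathsf{G}$ are abbreviations. We write $\K\models\psi$ if all initial states satisfy $\psi$. The \emph{depth} of a formula is the nesting depth of $\mathsf{E}$. The logic $\mathcal{L}$ contains all of CTL. It also contains each next-free LTL formula $\varphi$, in the form $\mathsf{A}\varphi$.

\subsection{Convergence laws}

We first show that a bounded localization is exact at every state simultaneously.

\begin{theorem}\label{thm:local}
Let $\K$ be a noisy system on a connected architecture, and let $F\ne\varnothing$. Let $r\ge1$ and $t\ge|F|$ be integers with $T:=(2D^2)^rt<s$. With probability at least $1-\theta^t$, every state of $\K$ has a successor, and there is an $F$-connected set $W$ with $|W|\le T$ such that
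\[
\K,x\models\psi\quad\Longleftrightarrow\quad\K[W'],x|_{W'}\models\psi
\]
for all $W'\supseteq W$, all $x\in Q^V$, and all $\psi\in\mathcal{L}$ over $F$ of depth at most $r$.
\end{theorem}

\begin{proof}
Put $F_0=F$, $F_{j+1}=h(N[F_j])$ and $W=F_r$. These sets are $F$-connected. On the event of Lemma~\ref{lem:tail}(b) we have $|F_j|\le(2D^2)^jt$ for all $j$, so $|W|\le T<s$. The rest of the proof is deterministic.

Let $\mathcal{M}$ consist of $\K$ and all $\K[W']$ with $W'\supseteq W$. Fix $j<r$, and write $U=F_{j+1}$ and $Z=\cl(N[F_j])$. Since the architecture is connected and $U\ne V$, we have $Z\ne V$. We claim the following.
\begin{quote}
$(*)$ Let $x$ be a state of some $K\in\mathcal{M}$, and let $x|_U\to z$ be a transition of $\K[U]$. Then $K$ has a path of positive length from $x$ whose restriction to $U$ is $x|_U,\dots,x|_U,z$.
\end{quote}
First let $K=\K$. If $z=x|_U$, use Lemma~\ref{lem:closure}(c) to change a coordinate outside $Z$. Otherwise the transition comes from an action $m$ that meets $U$. As $U$ is a union of clusters of $Z$, the set $e_m\setminus U$ is disjoint from $Z$. Use Lemma~\ref{lem:closure}(c) to give it the required values, and fire $m$. For $K=\K[W']$, extend $x$ to a state of $\K$ and restrict the path just found. This proves $(*)$. In particular, all states have successors.

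We now show, by induction on $j\le r$, that each $\psi$ of depth at most $j$ has a set $S_\psi\subseteq Q^{F_j}$ with
\[
K,x\models\psi\quad\Longleftrightarrow\quad x|_{F_j}\in S_\psi\qquad\text{for all }K\in\mathcal{M}\text{ and all states }x.
\]
Atomic propositions and Boolean connectives are clear. For the step from $j$ to $j+1$, keep $U=F_{j+1}$.

Consider $\mathsf{EX}\psi$. By $(*)$ for a self-loop, $x$ has a successor with the same restriction to $F_j$. Every other restriction of a successor comes from an action that meets $F_j$, and its participants all lie in $N[F_j]\subseteq U$. So the set of restrictions to $F_j$ of successors of $x$ depends only on $x|_U$, and not on $K$.

Consider $\mathsf{E}\varphi$. Interpret each maximal state subformula $\psi$ of $\varphi$ in $\K[U]$ by the set $S_\psi$. A path of $K$ from $x$ restricts to a path of $\K[U]$ from $x|_U$. By $(*)$, every such path arises in this way after repeating each of its states finitely often. Next-free path formulas are invariant under such repetitions \cite[Chapter~7]{baier}. Hence $K,x\models\mathsf{E}\varphi$ exactly when $\K[U]$ has a path from $x|_U$ satisfying $\varphi$ under this interpretation. Again this depends only on $x|_U$.\qed
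\end{proof}

\begin{theorem}[Convergence law]\label{thm:conv}
Let $(\K_n)$ be noisy and locally convergent, and let $\psi\in\mathcal{L}$ be over $F$. Then the following limits exist and agree:
\[
\lim_{n\to\infty}\PP(\K_n\models\psi)=\lim_{R\to\infty}\lim_{n\to\infty}\PP\big(\K_n[N^R[F]]\models\psi\big).
\]
\end{theorem}

\begin{proof}
The inner limit $p_R$ exists by local convergence, as there are finitely many isomorphism types for each $R$. The set $W$ of Theorem~\ref{thm:local} lies in $N^R[F]$ for all $R\ge T$. Restriction maps the initial states onto the initial states, and $\theta\le\frac12$. So for $R\ge T$, both the upper and the lower limit of $\PP(\K_n\models\psi)$ are within $2^{-t}$ of $p_R$. Now let $t\to\infty$.\qed
\end{proof}

\begin{example}
The limits can be opposite to those of the independent model. Take a random Petri net with one action for each edge of a connected simple $\Delta$-regular graph. Then $w=\Delta d^{-4}$ and $D=\Delta+1$. Every other component shares at most one action with component $1$, so Lemma~\ref{lem:key} gives
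\[
\PP\big(h(\{1\})\ne\{1\}\big)\le\sum_{c\ge2}(2\ee dD^3)^c\,\ee^{-(w-1)(c-1)/2}.
\]
This tends to $0$ as $\Delta\to\infty$, uniformly in the graph. If $h(\{1\})=\{1\}$, we can keep $x_1=0$ and move each neighbour to a state in which it blocks its action with component $1$. Hence $\mathsf{AG}\,\mathsf{EX}[x_1\ne0]$ has probability close to $0$ for large $\Delta$. In the model of \cite{lz} with large $c$, the formula $\mathsf{AG}\,\mathsf{EX}a$ has limit $1$.
\end{example}

\subsection{Model checking}

\begin{corollary}\label{cor:alg}
Fix $d,k,D$ and $\psi\in\mathcal{L}$. There is an algorithm that, given $\delta\in(0,\frac12)$, decides $\K\models\psi$ with error probability at most $\delta$ for every noisy system on a connected architecture. If each component has at most $\Delta$ actions, which can be looked up at unit cost, it takes time $(\Delta/\delta)^{\mathcal{O}(1)}$.
\end{corollary}

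\begin{proof}
Take $t=|F|+\lceil\log(1/\delta)\rceil$ in Theorem~\ref{thm:local}. If $s\le T$, check $\K$ directly. Otherwise, compute each $F_{j+1}$ as the union of the $F$-connected sets of size at most $T$ generated by $N[F_j]$. Give up if this union is empty or has more than $T$ elements. Finally check $\psi$ on $\K[F_r]$. The answer is correct on the event of Lemma~\ref{lem:tail}(b). The time is $\Delta^{\mathcal{O}(1)}2^{\mathcal{O}(T)}$.\qed
\end{proof}

\begin{remark}
The algorithm does not certify its answer. For random Petri nets with $d=2$ on a random $k$-uniform hypergraph, the deadlocked states are the solutions of a random $k$-CNF formula. Certifying that there are none is the refutation problem for random $k$-SAT, which is conjectured to be hard at constant density \cite{feige}.
\end{remark}

\section{LTL}

The next operator lets an LTL formula limit the number of steps between observed events. The detours in $(*)$ then become visible. They are not needed if the architecture looks like a tree.

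An architecture is \emph{$R$-treelike} if every component at distance $j\in\{1,\dots,R\}$ from $F$ has exactly one action that contains another component at distance at most $j$. We call this its \emph{parent action}, and the others its \emph{child actions}. For fixed $R$, random regular hypergraphs are $R$-treelike with probability tending to $1$.

\begin{theorem}\label{thm:ltl}
\begin{enumerate}
\item[(a)] Let $(\K_n)$ be noisy and locally convergent. Suppose that for each $R$ its architecture is $R$-treelike with probability tending to $1$. Then $\PP(\K_n\models\varphi)$ converges for every LTL formula $\varphi$ over $F$.
\item[(b)] This is false without the treelike assumption.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
For (a), a bounded set around $F$ is surrounded by components that can make any move in one step while their children stay at $0$. Runs can then be copied step for step. For (b), we build a supply chain whose $j$th level must act with frequency proportional to $2^{-j}$. The formula leaves exactly enough time for this, so it detects whether the last level has a refill action.
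\end{proof}

\section{Low noise}

One might hope that any fixed amount of randomness destroys long-range behaviour. This is false, even for perturbations in which every missing local transition appears with positive probability.

\begin{theorem}\label{thm:torus}
There are translation-invariant systems on the tori $\mathbb{Z}_L^2$, with $d=18$, $k=3$, $D=7$ and boundedly many actions per component, whose $\varepsilon$-perturbations $\K_L$ behave as follows.
\begin{enumerate}
\item[(a)] If $\varepsilon\ge\frac12$, then every formula of $\mathcal{L}$ over the origin has a limit probability.
\item[(b)] There are $\varepsilon_0>0$, a next-free LTL formula $\varphi$ and a CTL formula $\psi$, both over the origin, such that for all $\varepsilon\le\varepsilon_0$ and all large $L$,
\begin{align*}
\PP(\K_L\models\varphi)&=0,&\PP(\K_L\models\psi)&\le0.1&&\text{if $L$ is even},\\
\PP(\K_L\models\varphi)&\ge0.9,&\PP(\K_L\models\psi)&=1&&\text{if $L$ is odd}.
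\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
Each site guesses its coordinates modulo $2$. The guesses can be consistent along a directed cycle only if $L$ is even. For small $\varepsilon$, the origin is likely to be joined to such a cycle by unperturbed sites, and both formulas test its consistency.
\end{proof}

\begin{theorem}\label{thm:hard}
There are constants $d,k,\Delta$ and $\varepsilon_0>0$ with the following property. Every language in PSPACE has a randomized polynomial-time reduction that outputs a proposition $a$ and a connected deadlock-free system with at most $\Delta$ actions per component. For every $\varepsilon\le\varepsilon_0$, the $\varepsilon$-perturbation of this system satisfies $\mathsf{EF}a$ with probability $1$ on yes-instances, and with probability at most $0.1$ on no-instances.
\end{theorem}

\begin{proof}[Sketch]
We simulate a cellular automaton. Following von Neumann \cite{neumann} and Pippenger \cite{pippenger}, each cell is replaced by a bundle of copies that vote along an expander. A synchronizer \cite{awerbuch} keeps the unperturbed copies in step. The set of copies that can ever be wrong does not depend on time, so the simulation survives exponentially long runs.
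\end{proof}

Consequently, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time algorithm has error at most $0.1$ on all these perturbed systems, for any fixed rational $\varepsilon\le\varepsilon_0$. The same holds for the LTL formula $\mathsf{G}\neg a$.

\section{Conclusion}

Convergence laws for temporal logics do not need independent transitions. They hold for parallel compositions themselves, on connected, locally convergent architectures of bounded degree, provided that the components are noisy enough. For full LTL we also need the architectures to be locally treelike. The reason is that localization is exact outside an event of small probability, and for CTL and next-free LTL this also gives fast model checking. At low noise, both convergence and tractability can fail.

Our sufficient condition has large constants, and we do not know where the two regimes meet. It also relies on actions that can change one participant while only reading the others, so it says nothing about systems in which every participant of a shared action must move and private actions are rare. Finally, it is open whether random Petri nets on random regular hypergraphs satisfy a convergence law at every degree.

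\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:strips}}

View each operator as an action whose participants are the variables it mentions, so that $d=2$ and $k=\alpha+\beta$. The number of operators at a variable is binomial with mean $(2k/\beta+o(1))\log s$, and $2k/\beta\ge2$. By Chernoff's bounds, with high probability all these numbers lie between two positive constant multiples of $\log s$.

Condition on such an architecture. The operators remain independent. A given participant is an effect variable with probability at least $1/k$, and all signs agree with a given transition with probability $2^{-k}$. Hence $q_m\ge2^{-k}/k$. We get $w=\Omega(\log s)$ and $D=\mathcal{O}(\log s)$, so the system is noisy and $\theta=s^{-\Omega(1)}$. By Lemma~\ref{lem:tail}(a) there is a constant integer $L$ such that, with high probability, all clusters of $\cl(\varnothing)$ have size below $L$.

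Now drop the conditioning. Say that an operator \emph{sets} $i$ to $b$ if it has the effect $x_i:=b$ and no precondition on $i$. Call $i$ \emph{poor} if, for some $b\in\{0,1\}$, fewer than $2L$ operators set $i$ to $b$.

The number of operators that set $i$ to $b$ is binomial with mean $(1+o(1))\log s$. For $i'\ne i$, the number that set $i$ to $b$ or $i'$ to $b'$ is binomial with mean $(2+o(1))\log s$. So one given variable is poor with probability at most $s^{-1+o(1)}$, and two given variables are both poor with probability at most $s^{-2+o(1)}$. These bounds remain valid after fixing a bounded number of operators. Also, an operator mentions two given variables with probability $\mathcal{O}(s^{-2})$, and the same bound holds for mentioning one given variable twice. Therefore the following hold with high probability.
\begin{enumerate}
\item No two variables share three operators. The expected number of such pairs is $\mathcal{O}(s^2|M|^3s^{-6})=o(1)$.
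\item No two poor variables are within distance $L$. For each $\ell\le L$, the expected number of pairs at distance $\ell$ is at most $s^{\ell+1}|M|^\ell s^{-2\ell}s^{-2+o(1)}=o(1)$.
\item No operator has both a precondition and an effect on the same poor variable. The expected number of such occurrences is at most $s|M|s^{-2}s^{-1+o(1)}=o(1)$.
\end{enumerate}

Assume all this, and assume that every goal is an effect. Let $C$ be a cluster of $\cl(\varnothing)$. By (1), at most $2(L-1)$ operators of a variable $i\in C$ mention another variable of $C$. So if $i$ is not poor, then in $\K[C]$ it can be given either value, from any state, without changing anything else. By (2), $C$ has at most one poor variable. If that variable is a goal, then by (3) some operator sets it to $1$. We establish the preconditions of that operator and fire it. Then we set the other goals in $C$ to $1$. By Theorem~\ref{thm:reach}(a), a plan exists. Conversely, every plan needs each goal to be an effect.

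Finally, for fixed $j$, the probability that none of $j$ given goals is an effect is
\[
\big(1-j\beta/(2s)+\mathcal{O}(s^{-2})\big)^{|M|}=(1+o(1))(\ee^{-c}/g)^j.
\]
By the method of factorial moments, the number of goals that are not effects converges to a Poisson variable with mean $\ee^{-c}$.\qed

\subsection{Proof of Theorem \ref{thm:ltl}}

\noindent\textbf{Part (a).} Let $R$ be large and even. Condition on an $R$-treelike architecture with $s>|F|D^R$. It is connected, so it has components at every distance up to $R$ from $F$.

Call a component $u$ at distance between $1$ and $R$ \emph{free} if, for all $b\ne b'$ in $Q$, one of its child actions moves $u$ from $b$ to $b'$ while all other participants stay at $0$. Different components have disjoint sets of child actions, so these events are independent. Each fails with probability at most $\eta:=d^2\ee^{1-w}$, and the noise condition gives $\ee D\eta\le\frac12$.

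Start with $W=F$. Repeatedly add any non-free component at distance between $1$ and $R$ whose parent action meets $W$. The resulting set is $F$-connected, so
\[
\PP(|W|>R/2)\le\sum_{c>R/2}(\ee D)^c\eta^{c-|F|}\le(2\ee D)^{|F|}2^{-R/2}.
\]
With probability at least $1-2^{2-R/2}$ there is a free component $u^*$ at distance between $R/2+3$ and $R$. Assume that $|W|\le R/2$ and that $u^*$ exists.

Let $u\in N[W]\setminus W$, and let $m$ be a child action of $u$. Then $m$ is the parent action of all its other participants. None of these lies in $W$, since the first one to be added would have required $u\in W$. So $m$ avoids $W$. It follows that the parent action of $u$ meets $W$, and hence that $u$ is free. This applies to every element of $N[W]\setminus W$. The other participants of $m$ have a parent action that avoids $W$, so they lie outside $N[W]$. In particular, an action that avoids $W$ has at most one participant in $N[W]$.

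Take any initial path of $\K_n[N^R[F]]$. We copy it step for step in $\K_n$, with the same values on $N[W]$, and with all components outside $N[W]\cup\{u^*\}$ at $0$. Starting with $u^*$ at $0$ gives an initial state. A step of an action that meets $W$ is copied by the same action. Any other step changes at most one component of $N[W]$, which is then free, and we copy it by a child action of that component. If such a step changes nothing on $N[W]$, we move $u^*$ instead.

Conversely, initial paths of $\K_n$ restrict to initial paths of the localization. So the two structures have the same traces on $F$, and satisfy the same LTL formulas over $F$. The exceptional probability tends to $0$ as $R\to\infty$, uniformly in the architecture. We conclude as in Theorem~\ref{thm:conv}.

\medskip\noindent\textbf{Part (b).} Take $d=3$ and levels $0,\dots,L$. Level $0$ is $F$ and has two components; every other level has four. All states are initial. For $0\le j<L$, the action $m_j$ requires all components of level $j+1$ to be positive and decreases each by $1$. If $j\ge1$, it also sets all components of level $j$ to $2$. If $j=0$, it also adds $1$ modulo $3$ to both components of $F$. When $L$ is even, there is a further action $m_L$ that only sets level $L$ to $2$.

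Give each component a large constant number of private actions with relation $Q^2$. This deterministic sequence is noisy and converges locally. Let $\chi$ be an LTL formula saying that both components of $F$ change in the next step, which only $m_0$ can achieve. We show that some path satisfies $\mathsf{G}(\chi\vee\mathsf{X}\chi)$ if and only if $L$ is even. The negation of this formula then has no limit probability.

Let $L$ be even, and start with all values $2$. For $t=1,2,\dots$, fire $m_0$ and then $m_j$, where $j=\min(L,1+\nu)$ and $2^\nu$ is the largest power of $2$ dividing $t$. Each level is decreased at most twice before it is refilled, so this is a path.

Let $L$ be odd, and suppose that there is such a path. Two of its states at even positions coincide. This gives a nonempty closed walk in which at least half of the steps use $m_0$. On this walk, let $f_j$ count the uses of $m_j$, with $f_L=0$, and let $p_j$ count the private steps at level $j$. The sum of the values at level $j+1$ returns to its starting value, so
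\[
4f_j\le8f_{j+1}+2p_{j+1}\qquad(0\le j<L).
\]
Put $\Phi=\sum_{j\ge1}f_j$ and $P=\sum_{j\ge1}p_j$. Adding the inequalities gives $f_0\le\Phi+P/2$. But $f_0\ge\Phi+P$, so $P=0$. The inequalities and $f_L=0$ now give $f_0=0$, a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:torus}}

Let $u_1,u_2$ be the unit vectors. A site has the initial state $0$, a \emph{dead} state, and sixteen \emph{live} states $(c,f_1,f_2)$, with a \emph{colour} $c\in\mathbb{Z}_2^2$ and \emph{flags} $f_1,f_2\in\{0,1\}$. Each site $v$ owns the following actions.
\begin{itemize}
\item A private action has a self-loop at every state and the transitions $0\to(c,1,1)$ for all $c$.
\item For each $c$, a \emph{pass} action has participants $v,v+u_1,v+u_2$. It requires $v$ to have colour $c$ and sets both flags of $v$ to $1$. For $j=1,2$, it requires $v+u_j$ to have colour $c+u_j$ and $f_j=1$, and sets that flag to $0$.
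\item For each $c$, a \emph{kill} action has the same participants. It takes $v$ from colour $c$ to the dead state. It requires each $v+u_j$ to be dead or to have a colour other than $c+u_j$, and leaves these two sites unchanged.
\end{itemize}
We take $50$ copies of each pass and kill action, so each site takes part in $1200$ of them. For $\varepsilon\ge\frac12$ we get $w\ge150>12\log(11\cdot18\cdot7^3)$. The sequence converges locally, so (a) follows from Theorem~\ref{thm:conv}.

For (b), let $a$ say that the origin is live with $f_1=1$, and let $b$ say that it is dead. Put
\[
\varphi=\neg(\mathsf{GF}a\wedge\mathsf{GF}\neg a),\qquad\psi=\mathsf{AG}\,\mathsf{EF}b.
\]
A site is \emph{intact} if the perturbation changes none of its relations, and \emph{faulty} otherwise. Sites are faulty independently, with probability $\eta\le1201\cdot18^2\varepsilon$. A \emph{directed} walk takes steps $u_1$ and $u_2$. Let $\mathcal{E}$ be the event that an infinite directed walk of intact sites starts at the origin.

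\medskip\noindent\textbf{The probability of $\mathcal{E}$.} Lift the faults periodically to $\mathbb{Z}^2$. Suppose that $\mathcal{E}$ fails and that the origin is intact. Then only finitely many sites can be reached from it by directed walks of intact sites. The outer boundary of the union of their unit squares is a closed curve around the origin, of some length $\ell$. Half of its edges face in direction $u_1$ or $u_2$. The site beyond each such edge is faulty, and one site accounts for at most two such edges.

Put $\ell_0=\lfloor L/2\rfloor$. For large $L$, the sites along an arc of length at most $\ell_0$ are distinct on the torus. If $\ell\le\ell_0$, there are at most $\ell4^\ell$ curves, and each requires at least $\ell/4$ specified faults. If $\ell>\ell_0$, then by averaging some arc of length $\ell_0$ requires at least $\ell_0/4$ specified faults. There are at most $L^24^{\ell_0}$ oriented arcs of this length on the torus. Hence
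\[
1-\PP(\mathcal{E})\le\eta+\sum_{\ell\ge4}\ell(4\eta^{1/4})^\ell+L^2(4\eta^{1/4})^{\ell_0}.
\]
This is at most $0.1$ if $\varepsilon_0$ is small and $L$ is large.

\medskip\noindent\textbf{Even $L$.} Perturbation only adds transitions, so we can reach the state in which each $v$ has colour $v\bmod2$ and both flags $1$. From there, let all sites on the diagonal $v_1+v_2\equiv t\pmod L$ pass, for $t=0,-1,-2,\dots$ in turn. Each pass uses flags that were set in the previous round or at the start, and each flag is used by one site only. On this path $a$ changes infinitely often, so $\varphi$ is false.

Now assume $\mathcal{E}$, and start from the same state. No site of the intact walk can be the first on the walk to die. Indeed, its successor is intact and live with the matching colour, and so blocks the kill action. Hence the origin cannot die, and $\psi$ is false.

\medskip\noindent\textbf{Odd $L$.} Call a step from $v$ to $v+u_j$ \emph{consistent} if both sites are live and their colours differ by $u_j$. No directed cycle consists of consistent steps. To see this, take a simple such cycle, with $n_1L$ steps $u_1$ and $n_2L$ steps $u_2$. Consistency and the oddness of $L$ make $n_1$ and $n_2$ even. But a non-contractible simple closed curve on the torus has coprime winding numbers \cite[Section~2C]{rolfsen}.

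From any state, first give a colour to every site that is still at $0$. As long as some site is live, some live site has no consistent outgoing step, and it can be killed. Eventually all sites are dead. So $\psi$ is true.

Finally, assume $\mathcal{E}$, and suppose that $a$ changes infinitely often on some path. A live intact site never changes its colour, and raises its flags only through its own pass actions. So the origin passes infinitely often. If a site of the intact walk passes infinitely often, then it lowers a flag of its successor infinitely often, so the successor passes infinitely often too. Hence all sites of the walk stay live once coloured, and all its steps are consistent. The walk contains a directed cycle, a contradiction. So $\varphi$ is true on $\mathcal{E}$.\qed

\subsection{Proof of Theorem \ref{thm:hard}}

It suffices to treat one PSPACE-complete language, and by padding we can take one in deterministic linear space. Its Turing machine gives a fixed cellular automaton with a nearest-neighbour rule on a ring of $N$ cells. The input is accepted if and only if cell $1$ ever holds a certain accepting symbol. We may assume that $N$ is large.

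For a suitable constant $\gamma$, one can construct in polynomial time a simple $\gamma$-regular graph $G$ on $B\ge N$ vertices in which all eigenvalues except the largest have absolute value at most $\gamma/5$ \cite{lps}. For a vertex set $X$, let $f(u)$ be the fraction of neighbours of $u$ that lie in $X$. The eigenvalue bound gives $\sum_u(f(u)-|X|/B)^2\le|X|/25$. Since $25\cdot0.45^2>4$, it follows that
\begin{equation}\label{eq:exp}
|X|\le B/20\quad\Longrightarrow\quad\big|\{u\mid f(u)\ge\tfrac12\}\big|\le B/80.
\end{equation}

\noindent\textbf{The system.} The \emph{bundle} of cell $j$ consists of components $(j,u)$ for $u\in G$. The \emph{inputs} of $(j,u)$ are the $(j',u')$ with $j'\in\{j-1,j,j+1\}$ and $u'$ adjacent to $u$ in $G$. This relation is symmetric. A local state consists of a counter modulo $3$, a current symbol and a previous symbol. Initially the counter is $0$ and both symbols are the initial symbol of the cell.

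A component may \emph{update} when the counter of each input equals its own or is one ahead, modulo $3$. It reads the current symbol of the former inputs and the previous symbol of the latter. From each of the three bundles it takes a most frequent symbol, and it applies the rule of the automaton to these. It stores the result as its current symbol, keeps the old one as its previous symbol, and increments its counter. The inputs do not change.

We use one action for each joint local state at which an update is possible, and add a private action consisting of self-loops. The system is connected and deadlock-free, and $d,k,\Delta$ are constants. The proposition $a$ says that a uniformly chosen component of bundle $1$ has the accepting symbol as its current symbol.

\medskip\noindent\textbf{Yes-instances.} Updating all components round by round simulates the automaton. This path survives every perturbation, so $\mathsf{EF}a$ holds.

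\medskip\noindent\textbf{No-instances.} Define intact and faulty components as in the previous proof. Choose $\varepsilon_0$ so that a component is faulty with probability at most $1/160$. By Chernoff's bound, with probability at least $1-N\ee^{-B/480}\ge0.95$, every bundle has at most $B/80$ faulty components. Assume this.

Mark all faulty components as \emph{bad}. Then, in stages, mark every component for which at least half of the inputs from some one bundle are bad. If each bundle has at most $B/20$ bad components at one stage, then by \eqref{eq:exp} it has at most $B/80+3B/80=B/20$ at the next. So this bound holds at the end.

Consider any path from the initial state. An intact component changes only through its own updates, and in these it sees the true states of its intact inputs. By induction along the path, the numbers of updates of an intact component and of any of its intact inputs differ by at most $1$. Therefore, in its update number $t+1$, an intact component reads from each intact input the symbol that this input held after $t$ updates.

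A component that is not bad is intact, and a strict majority of its inputs from each bundle are not bad. By a second induction along the path, after $t$ updates it holds the symbol of its cell at time $t$. So a component of bundle $1$ that is not bad never holds the accepting symbol. The chosen component is bad with probability at most $0.05$. In total, $\mathsf{EF}a$ holds with probability at most $0.1$.\qed

\end{document}
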